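# AVERAGING FOR SIGN-SIGN LMS BY COUNTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the theorem of Anderson, Mareels, Sethares and Johnson that the sign-sign algorithm follows its averaged equation over finite intervals on which the averaged solution stays away from the origin. The regressor is assumed to be stationary and ergodic, with a direction of bounded density. No mixing or Lipschitz condition is assumed. The proof sorts the regressor directions into finitely many cells and counts the visits to each. For stationary ergodic Gaussian regressors with zero mean and positive definite covariance, the same count shows that the parameter error is, at each time after a transient, of the order of the stepsize with high probability.

## 1. INTRODUCTION

The Least Mean Square (LMS) algorithm adjusts an estimate $\hat\theta_k$ of a parameter $\theta^*\in\mathbb R^n$ by

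$$\hat\theta_{k+1}=\hat\theta_k+\mu X_ke_k,\qquad e_k=X_k'(\theta^*-\hat\theta_k),\tag{1.1}$$

where $X_k$ is the regressor and $\mu>0$ is the stepsize. The sign-sign variant keeps only the signs of $e_k$ and of the entries of $X_k$. Its parameter error $\theta_k=\theta^*-\hat\theta_k$ therefore obeys

$$\theta_{k+1}=\theta_k-\mu f(X_k,\theta_k),\qquad f(x,\theta)=\operatorname{sgn}(x)\operatorname{sgn}(x'\theta).\tag{1.2}$$

Anderson, Mareels, Sethares and Johnson [1] bounded the expected distance between (1.2) and its averaged version. They assumed ergodicity, a bounded density for the direction of $X_k$, a mixing property, and Lipschitz continuity of the averaged update. Their proof is deferred to a technical report, which I have not seen.

There are two obstacles: $f$ is discontinuous in $\theta$, and $\theta_k$ is correlated with the inputs being averaged. Averaging under ergodicity alone, as developed by Liu and Krstic [2], asks for a locally Lipschitz update. Discontinuous updates with dependent inputs were treated by Benveniste, Goursat and Ruget [3]. The weak convergence approach of Kushner and Shwartz [4], and of Bucklew, Kurtz and Sethares [5], whose work covers the signed algorithms, extracts limits of interpolated trajectories and identifies them as solutions of a differential equation. Nguyen and Yin [6] use compactness to reach differential inclusions. Chau, Kumar, Rásonyi and Sabanis [7] obtain an error of order $\mu^{1/2}$ for discontinuous updates, under conditional $L$-mixing and stability hypotheses.

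The proof below removes both obstacles with one elementary inequality, (2.7). Divide the sphere of regressor directions into small cells. Over a block of time, the update is constant on every cell that is not nearly orthogonal to the current parameter. On such a cell, the algorithm and the averaged equation differ only because the number of visits differs from its mean. The remaining cells lie in a thin band, which has small probability.

The visit counts do not involve the parameter, so the correlation of $\theta_k$ with the input never enters. There is no freezing error to estimate, no uniform law of large numbers, no stopping time and no extraction of limits. The only limit theorem used is the ergodic theorem for finitely many indicator functions.

Cutting a sample space into small cells and discarding those near a discontinuity is a classical way to prove uniform convergence of measures; see Ranga Rao [8] and Billingsley and Topsøe [9]. Blocking and the discrete Gronwall inequality are standard in averaging. What is offered here is the use of the partition to compare the two moving trajectories directly.

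Section 2 proves Propositions 1 and 2 of [1], with the maximum over time placed inside the expectation. Section 3, which is not needed for those proofs, applies the same inequality to Gaussian inputs.

## 2. STOCHASTIC AVERAGING BY COUNTING VISITS

Define the averaged update and the averaged equation by

$$f_{av}(\theta)=E f(X_k,\theta),\qquad \theta^a_{k+1}=\theta^a_k-\mu f_{av}(\theta^a_k),\qquad \theta^a_0=\theta_0.\tag{2.1}$$

Norms are Euclidean. Since $\|f\|\le\sqrt n$, a step of (1.2) or (2.1) has length at most $\mu\sqrt n$. The initial value may be random, in which case hypotheses on the averaged trajectory are to hold almost surely. It need not be independent of the input.

Two of the hypotheses of [1] are retained: its standing assumption of ergodicity, and its Assumption 2.

**Assumption 1:** The process $X_k$ is strictly stationary and ergodic.

This includes a regressor formed from delayed values of a stationary ergodic scalar input.

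**Assumption 2:** $X_k\ne0$ almost surely, and the law $\nu$ of $U_k=X_k/\|X_k\|$ has a density at most $\beta$ with respect to area on the unit sphere.

Note that $f(X_k,\theta)=f(U_k,\theta)$ and $f_{av}(\theta)=\int f(u,\theta)\,\nu(du)$. Assumption 2 is used only through the bound

$$\nu\{u:|u'a|\le t\}\le c\,t/\|a\|\qquad(a\ne0,\ t\ge0).\tag{2.2}$$

To check it for $n\ge2$, let $\omega$ be the area of the unit sphere of $\mathbb R^{n-1}$, with $\omega=2$ when $n=2$. For $s\le1$, the band $\{|u_1|\le s\}$ has area at most $2\omega\arcsin s\le\pi\omega s$, so $c=\pi\omega\beta$ serves. For $n=1$, take $c=1$. Throughout, put

$$\gamma=2c\sqrt n .$$

**Proposition 1:** Let Assumptions 1 and 2 hold, and let $\varepsilon>0$. There is an integer $N$, depending only on $\varepsilon$ and the law of the input, such that the following hold for all $\mu,\sigma>0$ and all $\theta_0$.

(a) If $\|\theta^a_k\|\ge\sigma$ for $0\le k\le J$, then

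$$E\max_{0\le k\le J}\|\theta_k-\theta^a_k\|\le\mu\,(2N\sqrt n+\varepsilon J)\,e^{\gamma\mu J/\sigma}.\tag{2.3}$$

(b) If $K\ge N\sqrt n/\varepsilon$, $\ \mu K\le\sigma/\sqrt n$, and $\|\theta^a_{mK}\|\ge\sigma$ for $0\le m\le r$, then

$$E\max_{0\le k\le rK}\|\theta_k-\theta^a_k\|\le\mu K\varepsilon M,\tag{2.4}$$

where

$$M=3r\{1+(1+\mu KL)[(1+\mu KL)^r-1]\},\qquad L=2\gamma e^{4c}/\sigma.\tag{2.5}$$

**Remark:** Part (b) gives Proposition 1 of [1], with the same expression for $M$ and with explicit meanings for "large $K$" and "small $\mu K$." As required there, $L$ is independent of $\mu$, $K$ and $r$. It is proportional to $1/\sigma$, like the Lipschitz constant in the Gaussian example of [1]. If the averaged trajectory is confined to a set $D$ at positive distance from the origin, $\sigma$ may be taken to be that distance.

The restriction on $\mu K$ can be dropped altogether by enlarging $L$ to at least $n/(\varepsilon\sigma)$. Indeed, when $\mu K>\sigma/\sqrt n$, the right side of (2.4) is then at least $3r\mu K\sqrt n$, whereas the error never exceeds $2r\mu K\sqrt n$.

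**Proof:** Put $\delta=\varepsilon/(2\gamma)$. Partition the unit sphere into finitely many Borel cells $A_i$, each of diameter at most $\delta$, with $\operatorname{sgn}(u)$ constant on each cell. Let $p_i=\nu(A_i)$. Call the times $mN\le k<(m+1)N$ block $m$, and let $N_i(m)$ be the number of these times at which $U_k\in A_i$. Set

$$Z_m=\gamma\delta+\sqrt n\,\sum_i\Big|\frac{N_i(m)}N-p_i\Big|.\tag{2.6}$$

By Birkhoff's ergodic theorem [10], $N_i(0)/N\to p_i$ almost surely, and hence in mean, as $N\to\infty$. Fix $N$ so that $EZ_0\le\varepsilon$. The sequence $Z_m$ is stationary, so $EZ_m\le\varepsilon$ for every $m$.

*The count.* Fix a sample path. Let $a\ne0$, and let $\phi_k,\psi_k$, for $k$ in block $m$, be any points within distance $\rho$ of $a$. Then, summing over the block,

$$\Big\|\sum_k\big[f(U_k,\phi_k)-f_{av}(\psi_k)\big]\Big\|\le N\Big(Z_m+\frac{\gamma\rho}{\|a\|}\Big).\tag{2.7}$$

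To see this, write the sum as $\sum_iS_i$, where

$$S_i=\sum_{k:\,U_k\in A_i}f(U_k,\phi_k)-\sum_k\int_{A_i}f(u,\psi_k)\,\nu(du),$$

and consider the band $B=\{u:|u'a|\le\rho+\delta\|a\|\}$.

Suppose first that $A_i$ contains a point $u_0\notin B$. For all $u\in A_i$ and $\|\theta-a\|\le\rho$,

$$|u'\theta-u_0'a|\le|u'(\theta-a)|+|(u-u_0)'a|\le\rho+\delta\|a\|<|u_0'a|.$$

So $u'\theta$ has the sign of $u_0'a$, and every value of $f$ appearing in $S_i$ equals $f(u_0,a)$. Hence

$$\|S_i\|\le\sqrt n\,|N_i(m)-Np_i|.$$

Otherwise $A_i\subset B$, and the bound $\|f\|\le\sqrt n$ gives

$$\|S_i\|\le\sqrt n\,(N_i(m)+Np_i)\le\sqrt n\,|N_i(m)-Np_i|+2\sqrt n\,Np_i.$$

The extra terms $2\sqrt n\,Np_i$ add up to at most $2\sqrt n\,N\nu(B)$, which by (2.2) is at most $N\gamma(\delta+\rho/\|a\|)$. Summing over the cells proves (2.7).

*Part (a).* Put

$$\rho_m=\|\theta_{mN}-\theta^a_{mN}\|+2\mu N\sqrt n.$$

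Each trajectory moves at most $\mu N\sqrt n$ during a block. Throughout block $m$, therefore, $\theta_k$ and $\theta^a_k$ are within $\rho_m$ of each other and of $a=\theta^a_{mN}$. For $mN\le J$, apply (2.7) with $\phi_k=\theta_k$ and $\psi_k=\theta^a_k$ to get

$$\rho_{m+1}\le(1+\gamma\mu N/\sigma)\,\rho_m+\mu NZ_m.$$

Let $q=\lfloor J/N\rfloor$. Iterating from $\rho_0=2\mu N\sqrt n$,

$$\max_{k\le J}\|\theta_k-\theta^a_k\|\le\max_{m\le q}\rho_m\le e^{\gamma\mu Nq/\sigma}\Big(2\mu N\sqrt n+\mu N\sum_{m<q}Z_m\Big).$$

Taking expectations and using $Nq\le J$ gives (2.3).

*Part (b).* We may assume $r\ge1$. Every $k\le rK$ is within $K/2$ of some $mK$ with $m\le r$, so $\|\theta^a_k\|\ge\sigma-\mu K\sqrt n/2\ge\sigma/2$. Part (a), with $J=rK$ and with $\sigma/2$ for $\sigma$, bounds the left side of (2.4) by

$$\mu K\varepsilon\,(2+r)\,e^{yr},\qquad y=2\gamma\mu K/\sigma\le4c.$$

Now $e^y\le1+ye^{4c}=1+\mu KL$, and $(2+r)(1+\mu KL)^r\le3r(1+\mu KL)^r\le M$. ∎

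For vanishing stepsize, the hypothesis on $\theta^a_k$ can be moved to the differential equation

$$\dot\theta^d=-f_{av}(\theta^d),\qquad\theta^d(0)=\theta_0.\tag{2.8}$$

The signs of $u'\theta$ and $u'a$ agree unless $|u'a|\le\|\theta-a\|$. Thus (2.2) gives

$$\|f_{av}(\theta)-f_{av}(a)\|\le\gamma\|\theta-a\|/\|a\|\qquad(a\ne0).\tag{2.9}$$

Suppose that $\|\theta^d(t)\|\ge\sigma$ on $[0,T]$, and put $d_k=\|\theta^a_k-\theta^d(\mu k)\|+\mu\sqrt n$. If $\mu(k+1)\le T$, then $\|\theta^a_k-\theta^d(t)\|\le d_k$ for $t\in[\mu k,\mu(k+1)]$. Integrating (2.9) over this interval, with $\theta=\theta^a_k$ and $a=\theta^d(t)$, gives $d_{k+1}\le(1+\gamma\mu/\sigma)d_k$. Consequently

$$d_k\le\mu\sqrt n\,e^{\gamma T/\sigma}\qquad(k\le T/\mu).$$

For small $\mu$ it follows that $\|\theta^a_k\|\ge\sigma/2$ for all $k\le T/\mu$, and (2.3) yields

$$\limsup_{\mu\to0}E\max_{0\le k\le T/\mu}\|\theta_k-\theta^a_k\|\le\varepsilon Te^{2\gamma T/\sigma}.$$

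Since $\varepsilon$ is arbitrary, this proves the second result of [1].

**Proposition 2:** Let Assumptions 1 and 2 hold, and suppose that the solution of (2.8) satisfies $\|\theta^d(t)\|\ge\sigma>0$ on $[0,T]$. Then

$$\lim_{\mu\to0}E\max_{0\le k\le T/\mu}\|\theta_k-\theta^a_k\|=0.$$

## 3. BEHAVIOR OF THE ALGORITHM WITH GAUSSIAN INPUTS

In this section $X_k$ is stationary, ergodic and Gaussian, with zero mean and positive definite covariance $R$. Its direction has a continuous density, so Assumption 2 holds.

The averaged equation is handled with the Lyapunov function of [1], after taking a square root. Define

$$V(\theta)=(\theta'R\theta)^{1/2},\qquad\Lambda=\lambda_{\max}(R)^{1/2},\qquad b=\Lambda\sqrt n,\qquad\alpha=\frac{2\lambda_{\min}(R)}{\pi\max_iR_{ii}^{1/2}}.$$

Then $V$ is a norm with $V(\theta)\le\Lambda\|\theta\|$, and a step of (1.2) or (2.1) changes $V$ by at most $\mu b$.

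The arcsine law [11] states that $E[\operatorname{sgn}\xi\operatorname{sgn}\zeta]=(2/\pi)\arcsin z$ for jointly Gaussian, zero mean $\xi,\zeta$ with correlation coefficient $z$. Since $z\arcsin z\ge z^2$, for $a\ne0$ we have

$$a'Rf_{av}(a)=\frac2\pi\sum_i(Ra)_i\arcsin\frac{(Ra)_i}{R_{ii}^{1/2}V(a)}\ \ge\ \frac2\pi\sum_i\frac{(Ra)_i^2}{R_{ii}^{1/2}V(a)}\ \ge\ \alpha V(a).$$

Hence $V(a-hf_{av}(a))^2\le V(a)^2-2\alpha hV(a)+b^2h^2$ for $h>0$. By concavity of the square root,

$$V(a-hf_{av}(a))\le V(a)-\alpha h+\frac{b^2h^2}{2V(a)}.\tag{3.1}$$

With $h=\mu$, this shows that $V(\theta^a_k)$ falls by at least $\alpha\mu/2$ whenever it is at least $\mu b^2/\alpha$. By induction,

$$V(\theta^a_k)\le\max\{V(\theta_0)-\alpha\mu k/2,\ \mu(b^2/\alpha+b)\},$$

which is the stability of the averaged equation found in [1].

A finite interval estimate does not by itself carry this conclusion over to the algorithm at all times, but (2.7) does. The argument looks backward from the time of interest, as in Loynes' treatment of queues [12]. Long-term bounds for the Gaussian case have also been studied by Eweda [13], and no priority is claimed for the conclusion.

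**Proposition 3:** For Gaussian inputs as above and any $\eta>0$, there is a constant $C$, depending only on $\eta$ and the law of the input, such that for every $\mu>0$, every $\theta_0$ and each $k\ge0$,

$$\Pr\Big[V(\theta_k)\le\max\{V(\theta_0)-\alpha\mu k/2,\ 0\}+C\mu\Big]\ge1-\eta.$$

**Proof:** Take $N$ and $Z_m$ from (2.6) with $\varepsilon=\eta\alpha/(4\Lambda)$. Write $h=\mu N$ and $V_m=V(\theta_{mN})$.

When $a=\theta_{mN}$ is nonzero, apply (2.7) on block $m$, with the actual iterates as the points $\phi$, all points $\psi$ equal to $a$, and $\rho=h\sqrt n$. This places $\theta_{(m+1)N}$ within $h(Z_m+\gamma bh/V_m)$ of $a-hf_{av}(a)$. Put $H=(2b^2+4\gamma\Lambda b)/\alpha$. Then (3.1) gives

$$V_{m+1}\le V_m-h\,(3\alpha/4-\Lambda Z_m)\qquad\text{whenever }V_m\ge Hh.\tag{3.2}$$

The maximal ergodic inequality [10] states that a stationary nonnegative sequence $Y_1,Y_2,\dots$ satisfies

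$$\Pr\Big[\sup_j\frac{Y_1+\dots+Y_j}{j}>\lambda\Big]\le\frac{EY_1}{\lambda}\qquad(\lambda>0).$$

Let $q=\lceil k/N\rceil$. Extend $Z_m$ to a two-sided stationary sequence, and apply the inequality to $Z_{q-1},Z_{q-2},\dots$ with $\lambda=\alpha/(4\Lambda)$. With probability at least $1-\eta$,

$$\Lambda\sum_{m=j}^{q-1}Z_m\le(q-j)\,\alpha/4\qquad\text{for all }0\le j\le q.$$

On this event, let $j$ be the least index in $\{0,\dots,q\}$ such that $V_m\ge Hh$ for all $j\le m<q$. Summing (3.2) gives $V_q\le V_j-(q-j)\alpha h/2$.

If $j=0$, then $V_q\le V(\theta_0)-\alpha\mu k/2$. If $j>0$, then $V_{j-1}<Hh$, so $V_q\le V_j\le(H+b)h$. Finally $V(\theta_k)\le V_q+bh$, and $C=(H+2b)N$ suffices. ∎

## 4. CONCLUSION

For stationary ergodic regressors whose direction has a bounded density, the averaging theorem of [1] follows from a count of visits to finitely many cells and a scalar linear recursion. The mixing assumption of [1] is not needed, and Lipschitz continuity of the averaged update away from the origin is a consequence, (2.9), of the density bound. For zero mean Gaussian regressors with positive definite covariance, the same count controls the algorithm, in probability, at arbitrarily late times.

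The block length $N$ is supplied by the ergodic theorem, so no rate in $\mu$ is asserted in Proposition 2. The divergence that [1] observed in simulations with certain non-Gaussian inputs is not addressed here.

## REFERENCES

[1] B. D. O. Anderson, I. M. Y. Mareels, W. A. Sethares and C. R. Johnson, Jr., "Averaging theory for sign-sign LMS."

[2] S.-J. Liu and M. Krstic, "Stochastic averaging in discrete time and its applications to extremum seeking," arXiv:1502.04940.

[3] A. Benveniste, M. Goursat and G. Ruget, "Analysis of stochastic approximation schemes with discontinuous and dependent forcing terms with applications to data communication algorithms," IEEE Trans. Automatic Control, Vol. 25, 1980, pp. 1042-1058.

[4] H. J. Kushner and A. Shwartz, "Weak convergence and asymptotic properties of adaptive filters with constant gains," IEEE Trans. Information Theory, Vol. 30, 1984.

[5] J. A. Bucklew, T. G. Kurtz and W. A. Sethares, "Weak convergence and local stability properties of fixed step size recursive algorithms," IEEE Trans. Information Theory, Vol. 39, 1993.

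[6] N. N. Nguyen and G. Yin, "Stochastic approximation with discontinuous dynamics, differential inclusions, and applications," arXiv:2108.12652.

[7] H. N. Chau, C. Kumar, M. Rásonyi and S. Sabanis, "On fixed gain recursive estimators with discontinuity in the parameters," arXiv:1609.05166.

[8] R. Ranga Rao, "Relations between weak and uniform convergence of measures with applications," Ann. Math. Statist., Vol. 33, 1962, pp. 659-680.

[9] P. Billingsley and F. Topsøe, "Uniformity in weak convergence," Z. Wahrscheinlichkeitstheorie verw. Gebiete, Vol. 7, 1967, pp. 1-16.

[10] K. Petersen, Ergodic Theory, Cambridge University Press, 1983.

[11] A. Papoulis, Probability, Random Variables and Stochastic Processes, McGraw-Hill, New York, 1965.

[12] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," Proc. Cambridge Philos. Soc., Vol. 58, 1962, pp. 497-520.

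[13] E. Eweda, "Convergence analysis of an adaptive filter equipped with the sign-sign algorithm," IEEE Trans. Automatic Control, Vol. 40, 1995.
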